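\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\E#1{\mathrm{\bf E}\left[#1\right]}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Best Asymptotically Independent Power-of-$d$ Policy\\ for Heterogeneous Exponential Servers,\\ and How a Clock Can Beat It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A power-of-$d$ dispatcher in a heterogeneous system decides which classes of servers to query and which queried server gets the job. These decisions are usually optimized within a restricted family of rules, assuming that the queues become independent as the system grows. We remove the restriction on assignment rules and examine the assumption. Our setting is the many-server limit at fixed load, with Poisson arrivals, exponential service times, and static querying that treats servers of one class alike.

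Among asymptotically independent policies, it is optimal to choose the queried server with the least expected delay plus a bounded toll, and we prove asymptotic independence for this rule. With two classes, every optimal querying rule fixes the classes of all but at most one of its queries. If the classes of the queries are instead drawn i.i.d., the toll rule is optimal among all assignment rules, with no independence assumption.

This last statement can fail when $d_F\ge2$ fast and $d_S\ge1$ slow servers are queried. At every load there are systems in which a tie-breaking probability that oscillates in time strictly beats every asymptotically independent assignment rule. For every $d\ge3$ there are lightly loaded systems in which it does so even when the competing policy may choose its own querying rule.
\end{abstract}

\section{Introduction}

When servers differ in speed, a dispatcher that can afford only $d$ queries per job must decide how to spend them and how to act on the answers. Gardner, Abdul Jaleel, Wickeham, and Doroudi~\cite{gardner} argued that speeds should inform both decisions. Their policies query $d_F$ fast and $d_S$ slow servers and then route using two tunable probabilities. They left open the optimization over randomized class mixes and richer assignment rules. A later paper~\cite{jaleel} optimizes over all static class mixes, but only for assignment rules that see idleness. It treats rules that see queue lengths by heuristics and simulation.

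Both papers assume that the queues become independent as the number of servers grows. This raises two questions. What is the best policy with this property? And is anything lost by considering only such policies? We answer both for exponential service times and the static, symmetric querying rules of~\cite{jaleel}.

For the first question, we show that at every load the best limiting mean response time is the value of an explicit program over queue length distributions. Its Lagrange multipliers define an index for each class and queue length. Sending each job to the queried server of least index attains the optimum, and the queues provably become independent. The index is the job's expected delay plus a bounded toll.

The program also settles how to query. With two classes, every optimal rule makes fixed numbers of fast and slow queries and randomizes at most one more. So the querying design of~\cite{gardner} is, up to one coin flip, the only optimal one. With $s$ classes, $2^{s-1}$ class mixes suffice however large $d$ is. Drawing the classes of the queries i.i.d.\ from two or more classes is always strictly suboptimal.

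The answer to the second question depends on the querying rule. If its generating polynomial is convex, as under i.i.d.\ querying, then even a dispatcher that sees every queue cannot beat the index rule in the limit. Under $(d_F,d_S)$ querying with $d_F\ge2$ and $d_S\ge1$, it is sometimes enough to see a clock. A job is forced into a long queue only if its fast and slow queries all find long queues. The chance of this is a product of two factors. Shifting jobs back and forth between the classes makes the factors negatively correlated, which can lower the average of their product.

We prove that this effect beats the globally optimal asymptotically independent assignment rule in suitable systems at every load. For each $d\ge3$ we also give lightly loaded systems in which it beats the jointly optimal querying and assignment rules. In these systems no asymptotically optimal policy is asymptotically independent. The gains that we certify are very small. Their significance is that no search over mean field fixed points, however wide, can find the optimum.

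Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} finds the optimal asymptotically independent policy, and Section~\ref{sec:periodic} constructs the periodic policies that beat it. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

The mean field analysis of power-of-$d$ dispatching began with~\cite{vdk,mitz}, and asymptotic independence was studied for general service times in~\cite{blp}. For heterogeneous servers, independence has been proved for particular policies~\cite{mm}, including some that sample a fixed number of servers from each class~\cite{mkm}. Our convergence proof adapts the monotonicity and $\ell^1$ arguments of this literature.

Known optimality results mostly concern other regimes. In heavy traffic with a fixed number of servers, many sampling policies are optimal to first order~\cite{chenye,hlm,luo}. In the many-server limit, speed-aware Join-the-Shortest-Queue is optimal, but it may choose among all servers~\cite{bhambay}. The closest work to ours is~\cite{gardner,jaleel}. The lower bound below applies to every policy considered in the framework of~\cite{jaleel} whenever its independence assumption holds.

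V\"ocking~\cite{vocking} showed for balls and bins that sampling once from each of $d$ groups and breaking ties unevenly improves on uniform sampling. His gain comes from a fixed asymmetry. Our benchmark already optimizes over all fixed asymmetries between the classes. It is also known that natural load balancing rules can have unstable fixed points~\cite{sy}. There the loss of equilibrium is a defect of the policy, whereas here it is needed for optimality.

We borrow several ideas from elsewhere. Deriving index rules from constraints on performance is the achievable region method~\cite{bnm}. Our constraints are queueing analogues of Border's inequalities for auctions~\cite{border}, although here the distribution of types is itself a decision variable, so the program can be nonconvex. Testing a steady state against fast oscillations is classical in optimal control~\cite{kelley,bittanti}. Our task in Section~\ref{sec:periodic} is to show that a globally optimal steady state fails this test and that the gain carries over to the stochastic system.

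\section{Model}
\label{sec:model}

There are $k$ servers in $s$ classes. Class $c$ has $k_c$ servers, and $k_c/k\to q_c>0$ as $k\to\infty$. Each server has its own first-come first-served queue. Service times are independent and exponential, with rate $\mu_c$ in class $c$, and the rates $\mu_c$ are distinct. We write $\gamma_c=\mu_cq_c$ and normalize $\sum_c\gamma_c=1$. Arrivals are Poisson with rate $\lambda k$, where $0<\lambda<1$. We fix $d\ge2$.

\begin{definition}
A \textbf{querying rule} is a distribution $p$ on the \textbf{mixes} $D\in\mathbb Z_+^s$ with $\sum_cD_c=d$. Each job independently draws a mix and queries $D_c$ servers of class $c$, uniformly without replacement. The \textbf{generating polynomial} of $p$ is $G(x)=\sum_Dp(D)x^D$, where $x^D=\prod_cx_c^{D_c}$. An \textbf{assignment rule} sends the job immediately to one of the queried servers. It may use the time and the past and present lengths of all queues. A \textbf{policy} consists of a querying rule and an assignment rule for each $k$.
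\end{definition}

Drawing the classes of the queries i.i.d.\ gives $G(x)=(\sum_cw_cx_c)^d$ for some probability vector $w$. Drawing one class for all $d$ queries gives $\sum_cw_cx_c^d$. Both are convex on $[0,1]^s$. The $(d_F,d_S)$ querying of~\cite{gardner} gives $x_F^{d_F}x_S^{d_S}$, which is not convex if $d_F,d_S\ge1$.

A \emph{blind} assignment rule picks a queried class with probabilities that depend only on $D$, and then picks uniformly among the queried servers of that class. We call $p$ \emph{admissible} if some blind rule sends each class $c$ a fraction of the jobs smaller than $\gamma_c/\lambda$. For example, $p(de_c)=\gamma_c$ is admissible. When $p$ is fixed, we discard any class that it never queries.

The \emph{profile} of the system is $f=(f_{c,i})$, where $f_{c,i}$ is the fraction of class-$c$ servers with at least $i$ jobs. Thus $f_{c,0}=1$, and we set $f_{c,\infty}=0$. We write
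\[
\pi_{c,i}=f_{c,i}-f_{c,i+1},\qquad \|f\|=\sum_cq_c\sum_{i\ge1}|f_{c,i}|,\qquad f[n]=(f_{1,n_1},\dots,f_{s,n_s}).
\]
We consider policies under which, for large $k$, the time-averaged law of the queue lengths converges to a probability distribution, the \emph{long-run law}. The mean response time is $\E T=\E N/(\lambda k)$, where $N$ is the number of jobs under this law.

\begin{definition}
A policy is \textbf{asymptotically independent} if, under its long-run law, the variance of each $f_{c,i}$ tends to zero as $k\to\infty$.
\end{definition}

Equivalently, the queue lengths at any fixed number of randomly chosen servers of given classes become independent.

\begin{definition}
An \textbf{index rule} is given by numbers $h_c(i)$, $i\ge0$, whose increments $g_c(i)=h_c(i)-h_c(i-1)$ lie between two positive constants, where $h_c(-1)=0$. A class-$c$ server with $i$ jobs has index $h_c(i)$, and the job joins a queried server of least index. At each index value shared by several classes, ties are broken by a random ordering of those classes, drawn independently of the query. Ties within a class are broken uniformly. The rule is \textbf{static} if the distributions of the orderings are constant. It is \textbf{periodic} if they are continuous functions of time with a common period $\tau\le1$.
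\end{definition}

A static rule is periodic with any period. An index rule looks only at the $d$ queried servers and, if it is not static, at a clock.

\section{Analysis}
\label{sec:analysis}

We first bound the mean response time from below. We then analyze index rules, show that one of them meets the bound, and optimize the querying rule.

\subsection{A Lower Bound}

If every queried server has a long queue, then the job must join a long queue. This observation leads to the following program:
\begin{equation}\label{eq:program}
\begin{aligned}
&\underset{f}{\text{minimize}}&&\|f\|\\
&\text{subject to}&&\Delta_n(f):=\sum_c\gamma_cf_{c,n_c+1}-\lambda G(f[n])\ge0\qquad n\in\mathbb Z_+^s\\
&&&f_{c,0}=1,\quad 0\le f_{c,i}\le1.
\end{aligned}
\end{equation}
We denote its value by $\lambda T^*(p)$.

\begin{theorem}\label{thm:lower}
Every asymptotically independent policy with querying rule $p$ has $\liminf_k\E T\ge T^*(p)$. If $G$ is convex on $[0,1]^s$, the same holds for every policy with querying rule $p$.
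\end{theorem}

\begin{proof}
Fix $n$, and call a class-$c$ server long if it has at least $n_c$ jobs. At any server, the numbers of transitions $i\to i+1$ and $i+1\to i$ differ by at most one. Hence jobs join long servers with fewer than $M$ jobs at a long-run rate of at most $\sum_c\mu_ck_c\E{f_{c,n_c+1}}$. A job must join such a server if it queries no other kind. Letting $M\to\infty$ and dividing by $k$ gives
\[
\sum_c\gamma_c\E{f_{c,n_c+1}}\ge\lambda\E{G(f[n])}-o(1).
\]
We have $\E{G(f[n])}\ge G(\E{f[n]})-o(1)$, by asymptotic independence in the first case and by Jensen's inequality in the second. So every coordinatewise limit point of $\E f$ is feasible in (\ref{eq:program}). Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:basic}
The value $T^*(p)$ is finite if and only if $p$ is admissible. In that case (\ref{eq:program}) has a minimizer. Every minimizer is nonincreasing in $i$ and has $\pi_{c,i}>0$ whenever $f_{c,i}>0$.
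\end{lemma}

\begin{proof}
The feasible set is compact in the product topology and the objective is lower semicontinuous, so a minimizer $f$ exists. Suppose that its value is finite.

The constraint $\Delta_n\ge0$ involves class $c$ only through the pair $(f_{c,n_c},f_{c,n_c+1})$, and it is preserved when the first entry is lowered. Replacing $f_{c,\cdot}$ by its running minimum therefore preserves feasibility, so $f$ is nonincreasing. If $f_{c,i}=f_{c,i+1}>0$, deleting the second of these entries lowers the cost and creates no new consecutive pair. This proves the last claim, and in particular $f_{c,1}<1$.

Now take $n_c=0$ on a set $A$ of classes and let $n_c\to\infty$ elsewhere. We get $\lambda G(1_A)\le\sum_{c\in A}\gamma_cf_{c,1}$, where $G(1_A)$ is the probability that all queries fall in $A$. By the max-flow min-cut theorem, some blind rule sends class $c$ a fraction at most $\gamma_cf_{c,1}/\lambda$ of the jobs. So $p$ is admissible.

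Conversely, if $p$ is admissible then a blind rule produces independent stable M/M/1 queues, and Theorem~\ref{thm:lower} shows that $T^*(p)$ is finite.
\end{proof}

\subsection{Index Rules}

Fix an index rule. For $\xi\ge0$ let $n_c(\xi)=\min\{i:h_c(i)>\xi\}$. Let $y_n$ be the length of the set $\{\xi\ge0:n(\xi)=n\}$, so that $\sum_{n:n_c=i}y_n=g_c(i)$. In the limit, the least queried index exceeds $\xi$ with probability $G(f[n(\xi)])$. Its mean is therefore $\sum_ny_nG(f[n])$.

Let $A_{c,i}(t,f)$ be the limiting rate, divided by $k$, at which jobs join class-$c$ servers with $i$ jobs. It is an average, over the tie-breaking order, of terms $\lambda\big(G(f[n])-G(f[n+e_c])\big)$ with $n_c=i$. The mean field equations are
\begin{equation}\label{eq:ode}
q_c\dot f_{c,i}=\Phi_{c,i}(t,f):=A_{c,i-1}(t,f)-\gamma_c\pi_{c,i},\qquad i\ge1.
\end{equation}
The Jacobian of $\Phi$ has bounded entries, with boundedly many nonzero entries in each row and column. Since $G$ has nonnegative coefficients, at any profile
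\begin{equation}\label{eq:monotone}
\partial\Phi_a/\partial f_b\ge0\quad(a\ne b),\qquad \partial\Phi_{c,i}/\partial f_{c,i+1}\ge\gamma_c.
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:sums}
\sum_{c,\,i\ge1}\Phi_{c,i}=\lambda-\sum_c\gamma_cf_{c,1},\qquad
\sum_{c,\,i\ge1}h_c(i-1)\Phi_{c,i}=L(f)-\|f\|,
\end{equation}
where
\[
L(f)=\sum_{c,\,i\ge1}\big(q_c-\gamma_cg_c(i-1)\big)f_{c,i}+\lambda\sum_ny_nG(f[n]).
\]
Note that $L$ does not depend on how ties are broken. We write $\avg\cdot$ for an average over one period.

\begin{lemma}\label{lem:limit}
Consider an admissible $p$ and an index rule of period $\tau$. The system is stable for all large $k$. Equation (\ref{eq:ode}) has exactly one $\tau$-periodic profile-valued solution $f$ with $\sup_t\sum_{c,i}if_{c,i}(t)<\infty$, and
\begin{equation}\label{eq:cost}
\lambda\lim_{k\to\infty}\E T=\avg{\|f\|}=\avg{L(f)}.
\end{equation}
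The bound on $\sum if_{c,i}$ is uniform over the tie-breaking and over querying rules near $p$. If the rule is static, then $f$ is constant and the policy is asymptotically independent.
\end{lemma}

\begin{proof}
Let $Q_v$ be the queue length and $c(v)$ the class of server $v$. Put $W=k^{-1}\sum_v\sum_{i<Q_v}h_{c(v)}(i)^2$. The index rule minimizes the increase of $W$ at each arrival. For large $k$, some blind rule feeds each class-$c$ server at rate at most $(1-\delta)\mu_c$, with $\delta>0$ fixed. So the drift of $W$ is at most
\[
\frac1k\sum_v\mu_{c(v)}\Big((1-\delta)h_{c(v)}(Q_v)^2-h_{c(v)}(Q_v-1)^2\Big)\le K-\frac{\delta'}k\sum_vQ_v^2
\]
for constants $K,\delta'>0$. This bounds the long-run average of $\E{k^{-1}\sum_vQ_v^2}$. Transition rates are bounded and the empty state is always reachable, so the chain observed at multiples of $\tau$ is positive recurrent. We run the system in its periodic stationary regime. Each server has a bounded arrival rate and $\tau\le1$, so the second moment is bounded at all times, with the stated uniformity.

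Each coordinate of the profile has bounded drift and a martingale part of order $k^{-1/2}$. The profile processes are therefore tight. Every limit point is a random solution of (\ref{eq:ode}) with $\E{\sum if_{c,i}}$ bounded and with a law invariant under a time shift by $\tau$.

Let $f$ and $f'$ be independent random solutions with these two properties, and put $x=f-f'$. Then $\Phi(t,f)-\Phi(t,f')=Jx$, where $J$ is the Jacobian averaged along the segment from $f'$ to $f$. For $a=(c,i)$ write $q_a=q_c$, and let $w_a\ge0$ be weights that grow at most linearly in $i$. At almost every time,
\begin{equation}\label{eq:contraction}
\frac{d}{dt}\sum_aw_aq_a|x_a|=\sum_b|x_b|\Big(\sum_aw_aJ_{ab}-\sum_{a\ne b}w_aJ_{ab}\,(1-\sgn x_a\sgn x_b)\Big).
\end{equation}
Take $w=1$. By (\ref{eq:monotone}) and (\ref{eq:sums}), the term for each $b$ is nonpositive. If $x\ne0$, choose $b=(c,i)$ with $x_b\ne0$ and $i$ least within its class. Either $i=1$ or $x_{c,i-1}=0$, and in both cases the term for $b$ is at most $-\gamma_c|x_b|$. Thus $\|x\|$ strictly decreases while it is nonzero. Since $\|x(t)\|$ and $\|x(t+\tau)\|$ have the same law, $x=0$.

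So there is only one such solution, and it is deterministic and periodic. For a static rule, $\tau$ is arbitrary, so the solution is constant and the variances of the $f_{c,i}$ tend to zero. The second moment bound gives the first equality in (\ref{eq:cost}). Averaging the second identity in (\ref{eq:sums}) over a period gives the other.
\end{proof}

\subsection{Optimal Assignment}

We use two classical facts about supermodular functions.
\begin{itemize}
\item Among the finite measures on a product of finite ordered sets with given marginals, the comonotone one maximizes the integral of every supermodular function~\cite{lorentz}.
\item Let $\varphi$ be supermodular on the subsets of a finite set $A$, with $\varphi(\emptyset)=0$. Suppose that $\sum_{c\in B}x_c\ge\varphi(B)$ for all $B\subseteq A$, with equality for $B=A$. Then $x$ is a convex combination of the vectors of increments of $\varphi$ along the orderings of $A$~\cite{shapley}.
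\end{itemize}
They apply because $n\mapsto G(f[n])$ is supermodular whenever $f$ is nonincreasing in $i$.

\begin{theorem}\label{thm:index}
For every admissible $p$ there is a static index rule that is asymptotically independent and has $\lim_k\E T=T^*(p)$. Its toll $h_c(i)-(i+1)/\mu_c$ is nonnegative, nondecreasing in $i$, and bounded. Its fixed point $f^*$ minimizes (\ref{eq:program}), has all $\pi^*_{c,i}>0$, and has $\Delta_n(f^*)=0$ whenever $y_n>0$. Moreover,
\begin{equation}\label{eq:kkt}
\nabla L(f^*)=0\qquad\text{and}\qquad 1\le\mu_cg_c(i)\le f^*_{c,i}/\pi^*_{c,i}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Multipliers for a finite program.} In (\ref{eq:program}), keep only the variables with $i\le M$ and the constraints with $n\in\{0,\dots,M-1\}^s$. Let $f^M$ be a minimizer. It is nonincreasing, by the argument of Lemma~\ref{lem:basic}. Along a subsequence, $f^M$ converges coordinatewise to a feasible $f^*$. The finite programs are relaxations, so $f^*$ is a minimizer. By Lemma~\ref{lem:basic}, $f^M_{c,1}<1$ for large $M$.

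The Fritz John conditions give multipliers $\nu\ge0$ and $\bar y_n\ge0$, not all zero, with $\bar y$ supported on tight constraints. Put $g_c^M(i)=\sum_{n:n_c=i}\bar y_n$, which is zero for $i\ge M$. The conditions read
\begin{equation}\label{eq:fj}
\gamma_cg^M_c(i-1)\le\nu q_c+\lambda\sum_{n:n_c=i}\bar y_n\,\partial_cG(f^M[n]),\qquad1\le i\le M,
\end{equation}
with equality if $f^M_{c,i}>0$. If $\nu=0$, downward induction from $i=M$ gives $\bar y=0$. So we may take $\nu=1$.

If $n$ is tight and $n_c=i\ge1$, then convexity of $G$ in each variable separately gives
\[
0\le\Delta_{n-e_c}(f^M)-\Delta_n(f^M)\le\gamma_c\pi^M_{c,i}-\lambda\pi^M_{c,i-1}\,\partial_cG(f^M[n]).
\]
Multiplying (\ref{eq:fj}) by $\pi^M_{c,i-1}/\gamma_c$, we obtain $\pi^M_{c,i-1}g^M_c(i-1)\le\pi^M_{c,i-1}/\mu_c+\pi^M_{c,i}g^M_c(i)$, where the last term is absent for $i=M$. Summing these inequalities yields
\begin{equation}\label{eq:gbound}
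\mu_c\pi^M_{c,i}\,g^M_c(i)\le f^M_{c,i},\qquad 0\le i<M.
\end{equation}

\emph{Rearranging the multipliers.} Define $h^M$, $n^M(\xi)$, and $y^M$ from the increments $g^M$ as for an index rule, with $\min\emptyset=\infty$. On finite $n$, the measure $y^M$ is the comonotone measure with the marginals of $\bar y$. Hence
\[
H(f):=\sum_n(\bar y_n-y_n^M)\Delta_n(f)=\lambda\sum_n(y_n^M-\bar y_n)G(f[n])\ge0
\]
for every nonincreasing $f$. On the other hand, $H(f^M)=-\sum_ny^M_n\Delta_n(f^M)\le0$. So $y^M$ is also supported on tight constraints, and $f^M$ minimizes $H$. If $f^M_{c,i-1}>f^M_{c,i}>f^M_{c,i+1}$, then $\partial H/\partial f_{c,i}=0$ at $f^M$. In that case (\ref{eq:fj}) holds as an equality with $y^M$ in place of $\bar y$.

\emph{Passing to the limit.} Along a further subsequence, $g^M_c(i)\to g_c(i)\in[0,\infty]$. By (\ref{eq:gbound}) and Lemma~\ref{lem:basic}, $g_c(i)$ is finite if $f^*_{c,i}>0$. By (\ref{eq:fj}), $g_c(i)\ge1/\mu_c$ if $f^*_{c,i+1}>0$. Define $h$ and $n(\xi)$ from $g$.

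We have $\Delta_{n^M(\xi)}(f^M)=0$ for every $\xi$. Indeed, either $n^M(\xi)$ is in the support of $y^M$, or all its coordinates are infinite. Outside a countable set of $\xi$, we have $n^M(\xi)\to n(\xi)$. Since $f^M$ is nonincreasing and $f^*_{c,i}\to0$ as $i\to\infty$, the identity passes to the limit even when some $n_c(\xi)$ is infinite. Right continuity then gives
\begin{equation}\label{eq:tight}
\Delta_{n(\xi)}(f^*)=0\qquad\text{for all }\xi\ge0.
\end{equation}

\emph{All levels are occupied.} Suppose that some classes have a largest level $m_c$ with $f^*_{c,m_c}>0$. Let $\xi$ be the least value of $h_c(m_c)$ among them, and let $A$ be the set of classes that attain it. The vector $f^*[n(\xi)]$ vanishes on $A$ and is positive elsewhere. Lower $n_c(\xi)$ to $m_c$ for each $c\in A$. This leaves the first term of $\Delta$ unchanged. It strictly increases $G$, because the classes in $A$ are queried. By (\ref{eq:tight}) the resulting constraint is violated, a contradiction.

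So $f^*$ is positive and strictly decreasing, and every $h_c(i)$ is finite. The bounds in (\ref{eq:kkt}) follow. The limit of (\ref{eq:fj}), with $y^M$ in place of $\bar y$, is
\begin{equation}\label{eq:adjoint}
\gamma_cg_c(i-1)=q_c+\lambda\sum_{n:n_c=i}y_n\,\partial_cG(f^*[n]),\qquad i\ge1,
\end{equation}
which says that $\nabla L(f^*)=0$.

\emph{Breaking ties.} Fix an index value $\xi$. Let $A$ be the set of classes that have a level $i_c$ with $h_c(i_c)=\xi$, and let $n=n(\xi)$. For $B\subseteq A$ put $\varphi(B)=\lambda G(f^*[n-1_B])-\lambda G(f^*[n])$. By (\ref{eq:tight}), both $n$ and $n-1_A$ are tight. Feasibility at $n-1_B$ therefore gives
\[
\sum_{c\in B}\gamma_c\pi^*_{c,i_c+1}\ge\varphi(B),
\]
with equality for $B=A$. Order $A$ from least to most preferred. The increments of $\varphi$ along this ordering are exactly the rates at which the tied classes receive jobs at index $\xi$. So some distribution over orderings gives $A_{c,i_c}(f^*)=\gamma_c\pi^*_{c,i_c+1}$ for all $c\in A$. Choosing one for each $\xi$ makes $f^*$ a fixed point of (\ref{eq:ode}).

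\emph{The toll is bounded.} We have $\partial_cG(x)\le d\max_{c'}x_{c'}$ because $d\ge2$, and $f^*[n(\xi)]\to0$ as $\xi\to\infty$. Hence $\gamma_c\pi^*_{c,i+1}=A_{c,i}(f^*)=o(\pi^*_{c,i})$ as $i\to\infty$. By (\ref{eq:kkt}), $g_c(i)\to1/\mu_c$, so $h$ defines an index rule. Summing (\ref{eq:adjoint}) over $i$ bounds the toll by $(\lambda d/\gamma_c)\sum_{c',\,i\ge0}g_{c'}(i)f^*_{c',i}$, which is finite. Finally, $\sum if^*_{c,i}<\infty$, so Lemma~\ref{lem:limit} identifies $f^*$ as the limit of the stochastic system.
\end{proof}

By Theorem~\ref{thm:lower}, this rule is optimal among asymptotically independent assignment rules for every admissible $p$. When $G$ is convex, it is optimal among all assignment rules.

\subsection{Optimal Querying}

The next lemma controls small changes to the policy of Theorem~\ref{thm:index}. We use it here and again in Section~\ref{sec:periodic}.

\begin{lemma}\label{lem:perturb}
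Let $p$, $h$, and $f^*$ be as in Theorem~\ref{thm:index}. Consider index rules with the same $h$, paired with querying rules on the same classes, and depending on a parameter $\eta\to0$. Suppose that the querying rules tend to $p$, the periods tend to zero, and the period averages of the tie-breaking distributions tend to those of Theorem~\ref{thm:index}. Let $\Phi^\eta$ and $f^\eta$ be the corresponding vector fields and periodic solutions. Then $\sup_t\|f^\eta-f^*\|\to0$.

Moreover, let $\tilde f^\eta$ be smooth paths of profiles with the same periods, which differ from $f^*$ in finitely many coordinates and satisfy $\sup_t\|\tilde f^\eta-f^*\|\to0$. Then for small $\eta$,
\[
\avg{\|f^\eta-\tilde f^\eta\|}\le2\avg{\sum_{c,\,i\ge1}h_c(i-1)\,|R_{c,i}|},\qquad R_{c,i}=q_c\tfrac{d}{dt}\tilde f^\eta_{c,i}-\Phi^\eta_{c,i}(t,\tilde f^\eta).
\]
\end{lemma}

\begin{proof}
By the uniform moment bound, the values $f^\eta(t)$ lie in a $\|\cdot\|$-compact set. Their variation over a period tends to zero. Averaging (\ref{eq:ode}) over a period shows that every limit point is a fixed point of the original rule. By Lemma~\ref{lem:limit}, it equals $f^*$.

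Let $L^\eta$ be the function $L$ for the perturbed querying rule $p^\eta$. Since $\nabla L(f^*)=0$ and $g$ is bounded,
\begin{equation}\label{eq:gradient}
\sup_b|\partial_bL^\eta(f)|\le K\big(\|f-f^*\|+|p^\eta-p|\big).
\end{equation}
Apply the calculation (\ref{eq:contraction}) to $x=f^\eta-\tilde f^\eta$, with weights $w_{c,i}=h_c(i-1)$. By (\ref{eq:sums}) and (\ref{eq:gradient}), $\sum_aw_aJ_{ab}\le-q_b/2$ for small $\eta$. So the derivative of $\sum_aw_aq_a|x_a|$ is at most $-\|x\|/2+\sum_aw_a|R_a|$. Averaging over a period proves the claim.
\end{proof}

We call a querying rule \emph{optimal} if it minimizes $T^*(p)$ among the rules with $d$ queries. Given $p$ and the rule of Theorem~\ref{thm:index}, define
\[
\psi(D)=\sum_ny_nf^*[n]^D.
\]
This is the mean of the least index found by a query with mix $D$.

\begin{theorem}\label{thm:query}
An optimal querying rule exists, and one exists that uses at most $2^{s-1}$ mixes. Every optimal rule has the following properties.
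\begin{enumerate}
\item[(i)] Each mix that it uses minimizes $\psi$ among the mixes of the classes that it queries.
\item[(ii)] It never uses two mixes that differ by $m(e_c-e_{c'})$ with $m\ge2$ and $c\ne c'$.
\end{enumerate}
In particular, with two classes it uses one mix or two adjacent mixes. With any number of classes, i.i.d.\ querying and querying within one random class are not optimal unless they always query the same class.
\end{theorem}

\begin{proof}
The feasible pairs $(p,f)$ in (\ref{eq:program}) form a compact set. So the optimal rules form a nonempty compact set, and they are admissible by Lemma~\ref{lem:basic}. Choose one that minimizes $\sum_Dp(D)\sum_cD_c^2$. Suppose that it uses two mixes $D\ne D'$ that agree modulo 2, and move equal probability from each to $(D+D')/2$. Since $2x^{(D+D')/2}\le x^D+x^{D'}$, this does not increase $G$, so the rule stays optimal. It strictly lowers the second moment, a contradiction. There are at most $2^{s-1}$ parity patterns with sum $d$, which proves the first statement.

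For (i), keep the index rule and replace $p$ by $p+\eta(p'-p)$, where $p'$ uses only classes queried by $p$. Apply Lemma~\ref{lem:perturb} with $\tilde f^\eta=f^*$. The residual satisfies $|R_{c,i}|\le\eta\lambda d\,\pi^*_{c,i-1}$, so $\|f^\eta-f^*\|=O(\eta)$. By (\ref{eq:cost}) and (\ref{eq:gradient}), the perturbed policy has
\[
\lim_k\E T=\frac{L^\eta(f^*)}{\lambda}+O(\eta^2)=T^*(p)+\eta\sum_D\big(p'(D)-p(D)\big)\psi(D)+O(\eta^2).
\]
This policy is asymptotically independent. So optimality of $p$ and Theorem~\ref{thm:lower} force the coefficient of $\eta$ to be nonnegative for every $p'$, which is (i).

The function $\psi$ is a positive combination of exponentials of $D$. It is strictly convex in the direction $e_c-e_{c'}$ unless $f^*_{c,n_c(\xi)}=f^*_{c',n_{c'}(\xi)}$ for all $\xi$. These two step functions jump exactly at the values of $h_c$ and of $h_{c'}$, so equality would give $h_c=h_{c'}$. That is impossible, since the speeds differ and the tolls are bounded. Now (ii) follows from (i). The last statement follows because both kinds of rule use the mixes $de_c$ and $de_{c'}$.
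\end{proof}

\section{Periodic Policies}
\label{sec:periodic}

In this section there are two classes, $F$ and $S$, with speed ratio $r=\mu_F/\mu_S>1$. By (\ref{eq:cost}), the cost of any tie-breaking schedule is the average of $L$ along its trajectory. The optimal fixed point is a critical point of $L$. We show that it can be a saddle point, and that tie-breaking can push the system in a direction in which $L$ curves downward.

\subsection{When Oscillation Helps}

\begin{lemma}\label{lem:oscillate}
Consider admissible $(d_F,d_S)$ querying with $d_F,d_S\ge1$. Suppose that the rule of Theorem~\ref{thm:index} has $h_F(i)=h_S(j)$ and breaks this tie in favor of the fast class with probability $\theta\in(0,1)$. Let the vector $e$ have entries $1/q_F$ at $(F,i+1)$, $-1/q_S$ at $(S,j+1)$, and zero elsewhere. If $L''(f^*)[e,e]<0$, then some periodic index rule has $\lim_k\E T<T^*(p)$.
\end{lemma}

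\begin{proof}
The tie occurs at rate $m(f)=\lambda(f_{F,i}^{d_F}-f_{F,i+1}^{d_F})(f_{S,j}^{d_S}-f_{S,j+1}^{d_S})$, and $m(f^*)>0$. Raising $\theta$ by $\theta'$ adds $\theta'm(f)e$ to $\dot f$.

Let $J$ be the Jacobian of the static field $\Phi$ at $f^*$, and put $e'_a=(Je)_a/q_a$. This vector has finite support. Define
\[
\tilde f^\eta(t)=f^*+\beta\eta\sin(t/\eta)\,e-\beta\eta^2\cos(t/\eta)\,e',\qquad
\theta^\eta(t)=\theta+\frac{\beta\cos(t/\eta)}{m(\tilde f^\eta(t))}.
\]
Fix $\beta>0$ so that $\theta^\eta(t)\in(0,1)$ for all small $\eta$. Then $\avg{\theta^\eta}\to\theta$. For small $\eta$ the path $\tilde f^\eta$ consists of profiles, because $f^*$ is strictly decreasing.

Under the tie-breaking probability $\theta^\eta(t)$, the terms of order $1$ and $\eta$ in the residual $R$ cancel. So $R$ is $O(\eta^2)$ and is supported on a fixed finite set. Lemma~\ref{lem:perturb} gives $\avg{\|f^\eta-\tilde f^\eta\|}=O(\eta^2)$. By (\ref{eq:gradient}), the gradient of $L$ between these two paths tends to zero uniformly. Therefore
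\[
\lambda\lim_k\E T=\avg{L(f^\eta)}=\avg{L(\tilde f^\eta)}+o(\eta^2)=\lambda T^*(p)+\frac{\beta^2\eta^2}{4}L''(f^*)[e,e]+o(\eta^2).\qedhere
\]
\end{proof}

To find such a tie, we rescale the program. Put
\[
\rho=\lambda/\gamma_F,\qquad\epsilon=\gamma_F/\gamma_S,\qquad f_i=f_{F,i},\qquad z_j=f_{S,j}/\epsilon.
\]
After dividing the objective by $q_F$, program (\ref{eq:program}) becomes
\begin{equation}\label{eq:scaled}
\text{minimize }\sum_{i\ge1}f_i+r\sum_{j\ge1}z_j\qquad\text{subject to }f_{i+1}+z_{j+1}\ge\rho\,G(f_i,\epsilon z_j),
\end{equation}
with $f_0=\epsilon z_0=1$. We call this constraint $(i,j)$. Every choice of $\lambda,\gamma_F\in(0,1)$ and $r>1$ comes from a system, namely the one with $\mu_F=\gamma_F+r\gamma_S$. We measure indices in units of $1/\mu_F$, so that (\ref{eq:kkt}) gives
\begin{equation}\label{eq:gaps}
1\le g_F(i)\le\frac{f_i}{f_i-f_{i+1}},\qquad r\le g_S(j)\le\frac{rz_j}{z_j-z_{j+1}}.
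\end{equation}
The next lemma shows that it is enough to locate the optimum approximately.

\begin{lemma}\label{lem:corner}
Consider a sequence of systems with the same admissible $(d_F,d_S)$ querying, where $d_F,d_S\ge1$. In each, take the fixed point of Theorem~\ref{thm:index} and a pair of levels $(i,j)$, and put $u=f_{i+1}$ and $v=z_{j+1}$. Suppose that along the sequence
\begin{equation}\label{eq:corner}
\frac{u}{rv}\to\frac{d_F}{d_S},\qquad f_{i+2}+z_{j+2}=o(v),\qquad \rho G(u,\epsilon z_j)+\rho G(f_i,\epsilon v)=o(v).
\end{equation}
Then Lemma~\ref{lem:oscillate} applies to all but finitely many of these systems.
\end{lemma}

\begin{proof}
Note that $v=O(u/r)$. Suppose that a fast server with $i$ jobs is always preferred to a slow server with $j$ jobs. Then a job joins the latter only if all its fast queries find more than $i$ jobs. The fixed point equation gives $v-z_{j+2}\le\rho G(u,\epsilon z_j)$, contrary to (\ref{eq:corner}). The opposite preference gives $u-f_{i+2}\le\rho G(f_i,\epsilon v)$, also contrary to (\ref{eq:corner}). So $h_F(i)=h_S(j)$ and $\theta\in(0,1)$.

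The vector $e$ moves $(u,v)$ in the direction $(1,-1/r)$. Up to a positive factor, $L''[e,e]$ is the second derivative of $\sum_ny_nf_{n_F}^{d_F}z_{n_S}^{d_S}$ in this direction. Put $U=u^{d_F}v^{d_S}$. The term $n=(i+1,j+1)$ has weight $\min\{g_F(i+1),g_S(j+1)\}\ge1$ and second derivative
\[
U\left[\Big(\frac{d_F}{u}-\frac{d_S}{rv}\Big)^2-\frac{d_F}{u^2}-\frac{d_S}{(rv)^2}\right]\le-(d_F-o(1))\frac{U}{u^2}.
\]
The other terms that contain $u$ have $n_S\ge j+2$. By (\ref{eq:gaps}) their total weight is $O(1)$, and each has second derivative $O(z_{j+2}/v)\,U/u^2$. The other terms that contain $v$ have $n_F\ge i+2$. Their total weight is $O(r)$, and each has second derivative $O(f_{i+2}/u)\,U/u^2$. By (\ref{eq:corner}), both groups contribute $o(U/u^2)$. Hence $L''[e,e]<0$.
\end{proof}

In both constructions below we complete a partial solution of (\ref{eq:scaled}) in the same way. Suppose that $d_F+d_S\ge3$ and that $f_{i+1},z_{j+1}\le\omega$, where $\omega\to0$ while $\rho$ and $\epsilon$ stay bounded. The \emph{standard tail} is
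\[
f_{i+1+l}=z_{j+1+l}=\omega^{(5/2)^l},\qquad l\ge1.
\]
It costs $O(r\omega^{5/2})$. It satisfies every constraint $(i',j')$ with $i'>i$ and $j'>j$, because $\rho\epsilon^{d_S}w^{d_F+d_S}\le w^{5/2}$ for small $w$.

\subsection{Fixed Querying at Every Load}

\begin{theorem}\label{thm:everyload}
Let $d_F\ge2$, $d_S\ge1$, and $0<\lambda<\gamma_F<1$, and let $p$ be $(d_F,d_S)$ querying. There is an unbounded open set of speed ratios $r$ for which some periodic index rule has $\lim_k\E T<T^*(p)$. This rule strictly beats every asymptotically independent policy with the same querying rule.
\end{theorem}

\begin{proof}
Here $\rho<1$, so $p$ is admissible. Define $F_0(v)=1$ and $F_{l+1}(v)=(\rho F_l(v)^{d_F}-v)^+$ for $v\ge0$. Each $F_l$ is convex and nonincreasing, and the constraints $(l,0)$ imply that $f_l\ge F_l(z_1)$. The numbers $F_l(0)$ decrease doubly exponentially. The Lipschitz constants $K_l$ of the $F_l$ satisfy $K_{l+1}\le1+d_FF_l(0)^{d_F-1}K_l$, so they have a common bound $K\ge1$.

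Let $i\to\infty$ and put $\omega=F_{i+1}(0)$. On $[0,\omega/(2K)]$ the functions $F_1,\dots,F_{i+1}$ are smooth and at least $\omega/2$, with slopes in $[-K,-1]$. On this interval, $B(v)=-\sum_{l=1}^{i+1}F_l'(v)$ therefore lies between $i+1$ and $K(i+1)$. For large $i$, the intermediate value theorem gives a point $v_i$ in the interval with
\[
d_SF_{i+1}(v_i)=d_FB(v_i)\,v_i.
\]
It is of order $\omega/i$. Take any $r$ with $|r-B(v_i)|<\omega^2$, and put $C(v)=\sum_{l=1}^{i+1}F_l(v)+rv$.

Consider the candidate with $f_l=F_l(v_i)$ for $l\le i+1$, with $z_1=v_i$, and with the standard tail. The constraints $(l,0)$ are tight for $l\le i$, and they hold for $l>i$ because $v_i\ge\omega^2$. The constraints $(l,j)$ with $l\le i$ and $j\ge1$ hold because $\rho f_l^{d_F}=f_{l+1}+v_i\le2f_{l+1}$ and $\epsilon z_j\le1/2$. So the candidate is feasible, and its cost is $C(v_i)+O(\omega^{9/4})$.

Every minimizer therefore satisfies
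\[
C(z_1)-C(v_i)+\sum_{l=1}^{i+1}\big(f_l-F_l(z_1)\big)+f_{i+2}+rz_2\le O(\omega^{9/4}).
\]
The function $C$ is convex, and $|C'(v_i)|<\omega^2$. Since $d_F\ge2$, the term $F_2$ makes $C$ strongly convex on a fixed interval starting at zero, uniformly in $i$. It follows that
\[
z_1=v_i+O(\omega^{9/8}),\qquad f_l=F_l(v_i)+O(\omega^{9/8})\quad(l\le i+1),\qquad f_{i+2}+z_2=O(\omega^{9/4}).
\]
All these errors are $o(v_i)$. Also $f_i\to0$ and $f_{i+1}^{d_F}=O(\omega^2)=o(v_i)$. Thus (\ref{eq:corner}) holds at the levels $(i,0)$, for any choice of $r$ in the stated intervals. Lemmas~\ref{lem:corner} and~\ref{lem:oscillate} and Theorem~\ref{thm:lower} complete the proof.
\end{proof}

\subsection{Jointly Optimized Policies}

Theorem~\ref{thm:everyload} leaves open the possibility that the clock only makes up for a poor querying rule. The next theorem rules this out. Its systems have a small fast class that cannot carry the load alone, and a large, lightly used slow class.

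\begin{theorem}\label{thm:joint}
Let $d\ge3$. For every sufficiently small $\lambda$ there is a two-class system, with $\gamma_F=\lambda/2$ and $7/4<r<2$, in which $(d-1,1)$ querying with a periodic index rule has
\[
\lim_k\E T<\min_pT^*(p).
\]
This policy strictly beats every asymptotically independent policy with $d$ queries per job.
\end{theorem}

\begin{proof}
Here $\rho=2$ and $\epsilon\to0$. Put $b=d-1$, and let $p_l$ be the probability of the mix $(d-l,l)$. Let $\phi\in(2/3,1)$ solve $\phi+2\phi^b=2$, and set
\[
\kappa=2b\phi^{b-1}=\frac{b(2-\phi)}{\phi}>2,\qquad\alpha=\frac1{2+\kappa}<\frac14,\qquad r_0=2-\alpha.
\]
We work with the partial cost $C=f_1+f_2+f_3+r(z_1+z_2)$ and the slacks of the constraints $(0,0)$, $(1,0)$, $(1,1)$, and $(2,1)$:
\begin{align*}
\sigma_1&=f_1+z_1-2,&\sigma_2&=f_2+z_1-2G(f_1,1),\\
\sigma_3&=f_2+z_2-2G(f_1,\epsilon z_1),&\sigma_4&=f_3+z_2-2G(f_2,\epsilon z_1).
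\end{align*}

\emph{The limiting problem.} When $\epsilon=0$ and $r=r_0$, substitution and the identity $1-2\alpha=\kappa\alpha$ give
\begin{equation}\label{eq:certificate}
\begin{aligned}
C={}&4(1-\alpha)+2(1-\alpha)\sigma_1+\alpha\sigma_2+(1-\alpha)\sigma_3+\sigma_4\\
&+\alpha(2f_1^b-\kappa f_1)+2p_0\big(f_1^b(f_1-\alpha)+f_2^d\big)+2\alpha\sum_{l\ge2}p_l\big(f_1^{d-l}-f_1^b\big).
\end{aligned}
\end{equation}
For $\alpha<f_1\le1$, the second line is at least $-\alpha\kappa\phi(1-1/b)$, with equality only if $f_1=\phi$ and $p_1=1$. For $f_1\le\alpha$ it is at least $-\kappa\alpha^2$, which is larger because $\phi(1-1/b)>1/3$. So among nonnegative points with $f_1\le1$ and $\sigma\ge0$, the cost $C$ has a unique minimizer. It has $\sigma=0$ and
\[
p_1=1,\qquad f_1=\phi,\qquad z_1=2-\phi,\qquad f_2=f_3=z_2=0.
\]
We call this the base point.

\emph{Local coordinates.} At the base point, the Jacobian of $\sigma$ with respect to $(f_1,f_2,f_3,z_1)$ has determinant $\pm(1+\kappa)$. Near that point, and ignoring sign restrictions, these four variables are therefore smooth functions of $v=z_2$, $\sigma$, $(p_l)_{l\ne1}$, and $\epsilon$. We regard $C$ as a function of these arguments and of $r$.

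By (\ref{eq:certificate}), the partial derivatives of $C$ in each slack and in each $p_l$ with $l\ne1$ are positive at the base point. When $\sigma=0$, $p_1=1$, and $\epsilon=0$, we have $f_1+2f_1^b=2-v$ and $z_1=2-f_1$. So $df_1/dv=-1/(1+\kappa)$ at the base point, and there
\[
\partial_vC=0,\qquad\partial_v^2C>0,\qquad\partial_r\partial_vC=1+\frac1{1+\kappa}>0.
\]

\emph{The candidate.} Take $\sigma=0$, $p_1=1$, and a small $\epsilon>0$. Then $f_2=2\epsilon f_1^bz_1-v$ and $f_3=2\epsilon f_2^bz_1-v$. Let $\omega$ be the value of $f_3$ at $v=0$, which is of order $\epsilon^d$. For $0\le v\le\omega$, the value $f_2$ is of order $\epsilon$, and $f_3+v=\omega(1+o(1))$. Put $v_\epsilon=\omega/(1+r_0b)$, so that $f_3/v_\epsilon\to r_0b$ at $v=v_\epsilon$. By the implicit function theorem, we can choose $r\to r_0$ so that $\partial_vC=0$ at this point.

Add the standard tail. The only constraints left to check are
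\begin{equation}\label{eq:slackfamilies}
(0,j)_{j\ge1},\qquad(i,0)_{i\ge2},\qquad(1,j)_{j\ge2},\qquad(2,j)_{j\ge2},\qquad(i,1)_{i\ge3}.
\end{equation}
Their left sides are at least $f_1$, $z_1$, $f_2$, $f_3$, and $z_2$, which have orders $1$, $1$, $\epsilon$, $\omega$, and $\omega$. Their right sides are $O(\epsilon)$, $O(\epsilon)$, $O(\epsilon\omega)$, $O(\epsilon\omega)$, and $O(\epsilon\omega)$. So the candidate is feasible.

\emph{Locating the optimum.} Take an optimal querying rule and its fixed point from Theorem~\ref{thm:index}. Its cost is at most that of the candidate. By compactness and uniqueness in the limiting problem, $(p,f_1,f_2,f_3,z_1,z_2)$ tends to the base point. The signs of the derivatives of $C$ then give
\[
|\sigma|+(1-p_1)+(z_2-v_\epsilon)^2+f_4+z_3=O(\omega^{5/2}).
\]
Hence $f_1,f_2,f_3,z_1,z_2$ are within $O(\omega^{5/4})$ of the candidate's values. In particular, the constraints (\ref{eq:slackfamilies}) are also slack at the optimum, so their multipliers $y_n$ vanish.

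\emph{The optimal querying rule.} It now follows from (\ref{eq:gaps}) that
\[
y_{21}=g_F(2)\to1,\qquad y_{11}+y_{21}=g_S(1)\to r_0,\qquad y_{10}+y_{11}=g_F(1)\to1.
\]
So $y_{10}\to\alpha$ and $y_{11}\to1-\alpha$. The fixed point equations give $\pi_{S,j+1}\le2d\epsilon\,\pi_{S,j}$, so $g_S$ is bounded uniformly in $j$ and $\epsilon$. The terms with $n_S\ge1$ therefore contribute $O(\epsilon)$ to $\psi(b,1)$. Consequently,
\begin{align*}
\psi(b,1)&=y_{00}+\alpha\phi^b+o(1),\\
\psi(d,0)&\ge y_{00}+\phi^d-o(1),\\
\psi(d-l,l)&\ge y_{00}+\alpha\phi^{d-l}-o(1)\qquad(l\ge2).
\end{align*}
Since $\alpha<\phi<1$, the mix $(b,1)$ is the only minimizer of $\psi$ for small $\epsilon$. Theorem~\ref{thm:query}(i) shows that $p_1=1$ exactly.

Finally, the estimates above give $f_3/(rz_2)\to b$ and $f_4+z_3=o(z_2)$. Both $G(f_3,\epsilon z_1)$ and $G(f_2,\epsilon z_2)$ are $O(\epsilon\omega)=o(z_2)$. So (\ref{eq:corner}) holds at the levels $(2,1)$. Lemmas~\ref{lem:corner} and~\ref{lem:oscillate} and Theorem~\ref{thm:lower} complete the proof.
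\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For exponential servers and static, symmetric querying, the best asymptotically independent power-of-$d$ policy has a simple form at every load. It uses at most $2^{s-1}$ class mixes, and it sends each job to the queried server with the least expected delay plus a bounded toll. With two classes its querying is that of~\cite{gardner}, with at most one randomized query.

Requiring asymptotic independence costs nothing when the generating polynomial of the querying rule is convex. Fixing the class mix improves on i.i.d.\ querying, but it gives up convexity. Theorems~\ref{thm:everyload} and~\ref{thm:joint} show that the requirement can then exclude every asymptotically optimal policy.

Several questions remain. We have not identified the unrestricted optimum when $G$ is not convex. We do not know how large the gain from oscillation can be, or whether there is any gain when $d_F=1$. We also do not know whether a rule that sees only the queried servers and has no clock can obtain the gain by oscillating on its own. Finally, our proofs use exponential service times, and the corresponding problem for general service times is open.

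\end{document}
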